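# Large Covariance Matrix Estimation With a Network That Has Seen Part of the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

An auxiliary network sharpens a covariance estimate when it is independent of the sample, but a network built from news or text may have reacted to the same observations. We determine the cost of this dependence. There are $T$ Gaussian observations in dimension $N$, and the covariance matrix has bounded norm and is supported on an observed network of degree at most $d$. The network may depend arbitrarily on an unknown fraction $\alpha\le1/3$ of the observations, and may carry $B$ nats of information about the rest. When $Cd\log(NT)\le T\le\min(d^2,N/2)$, the minimax operator norm error is, up to logarithmic factors,

$$\min\Big\{1,\ \sqrt{d/T}+(d/T)^{1/4}\big(\alpha+\sqrt{B/T}\big)^{1/2}\Big\}.$$

Consistency with roughly $d$ observations therefore survives the exposure of a constant fraction of the sample, while the usual network guided estimator then needs $d^2$. We do not know how to compute the optimal estimator in polynomial time. For $\alpha=0$, a semidefinite program attains an intermediate rate.

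## 1 Introduction and Literature Review

Let $X_1,\dots,X_T$ be independent observations, which we call days, of an $N$-dimensional vector with mean zero and covariance $\Sigma=[\sigma_{ij}]$. The sample covariance matrix

$$S=\frac1T\sum_{t=1}^TX_tX_t^\intercal$$

is unreliable when $N$ is large, and the usual remedy is to assume that each row of $\Sigma$ has at most $d$ sizeable entries.

If their locations are unknown, thresholding has error $d\sqrt{\log N/T}$ (Bickel and Levina, 2008a), and Cai and Zhou (2012) show that this is optimal in very sparse problems. If the locations are marked by a fixed 0–1 matrix $L$, the entrywise product $L\circ S$ has error $\sqrt{d/T}$ up to logarithms (Levina and Vershynin, 2012; Chen, Gittens, and Tropp, 2012). Location information thus reduces the required sample size from about $d^2$ to about $d$.

In finance this information comes from sectors (Fan, Furger, and Xiu, 2016), product descriptions (Hoberg and Phillips, 2016) or news. Ge, Li, Linton, and Liu (2021) propose the Network Guided Estimator, which keeps the entries of $S$ on an observed network $\hat L$ and thresholds the others. Ge, Li, Linton, Liu, and Su (2024) develop further versions.

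The 2021 paper takes $\hat L$ to be independent of the sample. Its application, however, links firms using news from the estimation year and their current sample correlation. Some dependence is hard to avoid. Journalists write about firms that moved together, and a language model that extracts links may have been trained on part of the sample period (see Glasserman and Lin, 2023, on such look-ahead bias). If the affected days were known, they could be dropped. Often they are not known.

Two literatures suggest what the damage might be. Treating a fraction $\alpha$ of the days as outliers leads to an error of order $\alpha$, which does not vanish with $T$ (Chen, Gao, and Ren, 2018). In selective inference (Berk et al., 2013), a choice that uses $B$ nats of information can bias an average by $\sqrt{B/T}$ (Russo and Zou, 2016; Xu and Raginsky, 2017).

We show that both errors can be reduced. In the range given in the abstract, the exact cost, up to logarithms, is the *geometric mean* of $\alpha+\sqrt{B/T}$ and the oracle rate $\sqrt{d/T}$. The reason is that the exposed days are genuine observations, and only their combination with the network is tainted. Suppose false links create a bias of operator norm $\varepsilon$ on a group of $n$ assets. Its Frobenius norm is at least about $\varepsilon\sqrt{n/d}$. If this exceeds $\alpha$, the exposed days stand out and can be trimmed. If $n$ is below $T\varepsilon^2$, the full $n\times n$ block of $S$ reveals the bias without using the network. Both checks fail only when $\varepsilon^4\lesssim\alpha^2d/T$. The lower bound constructs false links that defeat every estimator at this scale.

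Several ingredients are borrowed. Directional trimming follows Steinhardt, Charikar, and Valiant (2018) and Lugosi and Mendelson (2021). Switching rows on and off is the device of Cai and Zhou (2012), and the mixture identity is the standard one for Huber contamination. Converting a transport bound into an entropy bound by adding Gaussian noise is in the spirit of Polyanskiy and Wu (2016). To our knowledge the model and its minimax rate are new.

## 2 Estimator and Convergence Rate

A *network* is a symmetric 0–1 matrix with unit diagonal and at most $d$ ones in each row. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The letters $c,C$ denote positive universal constants, and $N,T\ge2$.

**Assumption 1.** The $X_t$ are independent $N(0,\Sigma)$ with $\|\Sigma\|\le2$, and $\hat L$ is a random network such that:

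1. almost surely, $\sum_j(1-\hat L_{ij})|\sigma_{ij}|^q\le c_0$ for all $i$, where $0\le q<1$ and $0^0=0$;
2. for some nonrandom set $A$ of at most $k=\alpha T$ days, with $k$ an integer, the mutual information between $\hat L$ and $(X_t)_{t\notin A}$ is at most $B$.

*Remark.* The set $A$ and the mechanism producing $\hat L$ are unknown, and the mechanism may depend on $\Sigma$. The first condition allows false links, and also missing links if $c_0>0$. Independence is the case $k=B=0$. If $\hat L$ is picked after seeing the whole sample from a fixed list of $K$ networks, the second condition holds with $B=\log K$.

Put

$$\ell=\log(NT),\qquad \eta=\sqrt{\frac{d\ell}{T}},\qquad \delta=\alpha\log\frac e\alpha+\sqrt{\frac BT},\qquad h=d\Big(1+\frac\delta\eta\Big).$$

For a unit vector $u$, let $u^\circ$ retain the coordinates with $|u_i|>h^{-1/2}$ and set the others to zero. For unit vectors $u,v$ write $W=uv^\intercal-u^\circ v^{\circ\intercal}$.

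Let $\operatorname{trim}$ be the average of $T$ numbers after removing the $k$ largest and the $k$ smallest. Let $s_\lambda$ be entrywise soft thresholding at $\lambda=C\sqrt{\ell/T}$, with $C$ sufficiently large. We estimate $u^\intercal\Sigma v$ by

$$\psi(u,v)=u^{\circ\intercal}Sv^\circ+\operatorname{trim}_t\big\{X_t^\intercal(\hat L\circ W)X_t\big\}+\big\langle W,(1-\hat L)\circ s_\lambda(S)\big\rangle .$$

The concentrated part of the direction ignores the network. The diffuse part uses the network with trimming. The *Trimmed Network Guided Estimator* is

$$\hat\Sigma\in\operatorname*{arg\,min}_{0\preceq\Gamma\preceq2I}\ \sup_{|u|=|v|=1}\big|u^\intercal\Gamma v-\psi(u,v)\big| .$$

**Theorem 1.** *Under Assumption 1, if $T\ge d\ell$, $\alpha<1/2$ and $B<\infty$, then*

$$E\|\hat\Sigma-\Sigma\|\le\frac{C}{1-2\alpha}\big(\eta+\sqrt{\delta\eta}\big)+Cc_0\Big(\frac\ell T\Big)^{\frac{1-q}2}.$$

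No structure is required of the network beyond its degree. The tuning needs only upper bounds on $k$ and $B$.

## 3 Lower Bound and Minimax Rate

From now on $c_0=0$, so the network contains every true link. Define

$$\mathcal R=\inf_{\tilde\Sigma}\ \sup E\|\tilde\Sigma(X,\hat L)-\Sigma\|,$$

where the supremum is over all $\Sigma$ and all joint laws satisfying Assumption 1.

**Theorem 2.** *Suppose $C\log N\le d\le T$ and $N\ge2\min(T,d^2)$. For all $0\le k\le T$ and $0\le B\le\infty$,*

$$\mathcal R\ge c\max\Big\{\sqrt{d/T},\ \varepsilon_\alpha,\ \varepsilon_B\Big\},$$

*where*

$$\varepsilon_\alpha=\min\Big\{\sqrt{\frac\alpha\ell}\Big(\frac dT\Big)^{1/4},\ \frac{\alpha d}{\sqrt T}\Big\},\qquad \varepsilon_B=\min\Big\{1,\ \frac{(Bd)^{1/4}}{\sqrt T},\ \frac d{\sqrt T}\Big\}.$$

Write $\approx$ for equality up to a constant times a fixed power of $\ell$.

**Corollary 1.** *Suppose the conditions of Theorem 2 hold and $T\ge d\ell$.*

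1. *If $T\le d^2$ and $\alpha\le1/3$, then*
$$\mathcal R\approx\min\Big\{1,\ \sqrt{d/T}+(d/T)^{1/4}\big(\alpha+\sqrt{B/T}\big)^{1/2}\Big\}.$$
2. *If $B=0$ and $\alpha$ lies in a fixed compact subinterval of $(0,1/2)$, then, with constants depending on that interval,*
$$\mathcal R\approx\min\big\{(d/T)^{1/4},\ d/\sqrt T\big\}.$$
3. *If $\alpha=0$, then*
$$\mathcal R\approx\min\Big\{1,\ \frac{\sqrt d+(Bd)^{1/4}}{\sqrt T},\ \frac d{\sqrt T}\Big\}.$$

*Remark.* The following statements hold up to logarithms.

1. Part 1 covers the sample sizes at which the thresholding rate does not vanish. In this range, about $\sqrt{dT}$ unknown days can be exposed at no cost in rate, and no more.
2. When a constant fraction of the days, below one half, is exposed, the network improves on the thresholding rate precisely when $T\ll d^3$.
3. With unrestricted dependence, $B=\infty$, the rate is that of thresholding. A network containing every true link then brings no improvement in the worst case.

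## 4 Comparison and Computation

When $c_0=0$ and the threshold is $\lambda$, the Network Guided Estimator equals $\hat L\circ S$ with high probability. A simple screening rule, which keeps a link when its realized covariance is positive, already damages it.

**Proposition 1.** *Let $d\ge2$ and $N\ge2d$. There is a network satisfying Assumption 1 with $\Sigma=I$ and $B=0$ for which $E\|\hat L\circ S-\Sigma\|\ge cd\sqrt k/T$. For $k=0$ and $B\ge1$, there is one for which the error is at least $c\min(d,\sqrt B)/\sqrt T$.*

For a constant exposed fraction, this estimator therefore needs $T\gg d^2$.

The estimator of Section 2 involves a supremum over all directions. When $k=0$, part of its gain is available from a semidefinite program of polynomial size. Let $\mathcal N_i=\{j:\hat L_{ij}=1\}$, and consider

$$\min_{\Gamma,D}\ \|\hat L\circ S-\Gamma-D\|_F$$

over symmetric $\Gamma,D$ supported on $\hat L$, subject to

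$$0\preceq\Gamma\preceq2I,\qquad\|D\|\le C\eta,\qquad\|(S-\Gamma)_{\mathcal N_i,\mathcal N_j}\|\le C\eta\quad\text{for all }i,j,$$

with $C$ sufficiently large. Let $\hat\Gamma$ be a minimizing $\Gamma$, or zero if the program is infeasible.

**Theorem 3.** *Under Assumption 1 with $k=c_0=0$ and $T\ge d\ell$,*

$$E\|\hat\Gamma-\Sigma\|\le C\big(\eta+\eta^{1/3}(B/T)^{1/3}\big).$$

## 5 Conclusion

A network need not be independent of the sample to be useful. For Gaussian data in the range of Corollary 1(1), dependence costs the geometric mean of the leakage and the oracle rate. This is attained by using the network only in diffuse directions, and trimming there.

We have not determined the logarithmic factors, the rate for $1/2\le\alpha<1$, or the dependence on a vanishing $\alpha$ for every $T>d^2$. It is also open whether the optimal rate can be attained in polynomial time.

## Appendix

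### A.1 Two Lemmas

**Lemma 1.** *Fix a network $L$, a set $J$ of $m$ days and $\nu\le2$. Let $\mathcal D$ be a set of matrices $\Delta=L\circ W$ with $\|W\|_*\le2$ and $\|\Delta\|_F\le\nu$. Put*

$$Z(J)=\sup_{\Delta\in\mathcal D}\Big|\sum_{t\in J}\langle\Delta,X_tX_t^\intercal-\Sigma\rangle\Big| .$$

*For $p\ge2$,*

$$(EZ(J)^p)^{1/p}\le C\big(\sqrt m+\sqrt{d\ell+p}\big)\big(\sqrt{d\ell}+\nu\sqrt p\big).$$

*Proof.* We may take $\mathcal D$ symmetric. Let $\bar X_t$ be independent copies of $X_t$, and put $U_t=(X_t+\bar X_t)/\sqrt2$ and $V_t=(X_t-\bar X_t)/\sqrt2$. These are independent $N(0,\Sigma)$ vectors, and

$$X_tX_t^\intercal-\bar X_t\bar X_t^\intercal=U_tV_t^\intercal+V_tU_t^\intercal .$$

Collect them in $N\times m$ matrices $U,V$. By Jensen's inequality it suffices to bound the $L^p$ norm of $\sup_\Delta\langle\Delta V,U\rangle$.

Let $\Lambda=\max_i\|V_{\mathcal N_i}\|$, where $V_{\mathcal N_i}$ consists of the rows in the $L$-neighbourhood of $i$. Arguing row by row, $\|\Delta V\|_F\le\Lambda\|\Delta\|_F$ for every $\Delta$ supported on $L$. Conditionally on $V$, the Sudakov–Fernique inequality therefore bounds the mean of the supremum by

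$$C\Lambda\, E\sup_\Delta\langle\Delta,G\rangle\le C\Lambda\, E\|L\circ G\|\le C\Lambda\sqrt{d\ell}.$$

Here $G$ has independent standard normal entries, and the last step is the bound for Gaussian matrix series (Tropp, 2015, Theorem 4.1.1). Gaussian concentration adds at most $C\Lambda\nu\sqrt p$ to the conditional $L^p$ norm.

Finally, each $\|V_{\mathcal N_i}\|$ exceeds $\sqrt2(\sqrt m+\sqrt d+x)$ with probability at most $e^{-x^2/2}$. A union bound gives $(E\Lambda^p)^{1/p}\le C(\sqrt m+\sqrt{d\ell+p})$. ∎

Suppose $T\ge d\ell$. Let $\mathcal E$ be the event that $\max_{ij}|S_{ij}-\sigma_{ij}|\le\lambda$ and

$$\max_{|I|,|I'|\le s}\|(S-\Sigma)_{I,I'}\|\le C\sqrt{s\ell/T}$$

for $s=d$, and also for $s=h$ if $h\ell\le T$. The usual bound for Gaussian sample covariances (Vershynin, 2018, Section 4.7) and a union bound give $P(\mathcal E^c)\le1/(4T)$.

On $\mathcal E$, the data matrix $X_{A^c}$ of the unexposed days lies in the convex set

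$$\mathcal K=\big\{x:\ \text{every submatrix of at most }d\text{ rows has norm at most }C\sqrt T\big\}.$$

**Lemma 2.** *For each network $L$, let $f_L\ge0$ be $s$-Lipschitz on $\mathcal K$ in the Frobenius norm. Suppose $P\{f_L(X_{A^c})\le m\}\ge3/4$ for every $L$. Then*

$$E\big[f_{\hat L}(X_{A^c})\mathbf 1_{\mathcal E}\big]\le m+Cs\sqrt{1+B}.$$

*Proof.* Extend $f_L$ from $\mathcal K$ to a nonnegative $s$-Lipschitz function $\tilde f_L$ on the whole space. It has a median at most $m$. By Gaussian concentration, its mean is at most $m+Cs$ and it is $Cs$-subgaussian about its mean.

Apply the Donsker–Varadhan inequality to the joint law of $(\hat L,X_{A^c})$ and the product of its marginals, as in Xu and Raginsky (2017). For every $x>0$,

$$E\tilde f_{\hat L}(X_{A^c})\le m+Cs+Cs^2x+B/x .$$

Optimizing over $x$ finishes the proof. ∎

### A.2 Proofs of the Upper Bounds

*Proof of Theorem 1.* Since $\|\hat\Sigma-\Sigma\|\le2$, we may assume $h\ell/T=\eta^2+\delta\eta\le1$, and the event $\mathcal E^c$ contributes at most $C\eta$. Enlarge $A$ to exactly $k$ days.

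By the definition of $\hat\Sigma$,

$$\|\hat\Sigma-\Sigma\|\le2\sup_{u,v}|\psi(u,v)-u^\intercal\Sigma v|\le2(\mathbf I+\mathbf{II}+\mathbf{III}),$$

where the three terms are the uniform errors of the three parts of $\psi$ as estimates of the three parts of

$$u^\intercal\Sigma v=u^{\circ\intercal}\Sigma v^\circ+\langle\hat L\circ W,\Sigma\rangle+\langle W,(1-\hat L)\circ\Sigma\rangle .$$

The vectors $u^\circ,v^\circ$ have at most $h$ nonzero entries. Hence $\mathbf I\le C(\eta+\sqrt{\delta\eta})$ on $\mathcal E$.

Also on $\mathcal E$, we have $|s_\lambda(S_{ij})-\sigma_{ij}|\le\min(|\sigma_{ij}|,2\lambda)$. Bounding the operator norm by the largest absolute row sum, and using $\|W\|_*\le2$, gives $\mathbf{III}\le2c_0(2\lambda)^{1-q}$.

It remains to bound $\mathbf{II}$. Every entry of $W$ satisfies $W_{ij}^2\le(u_i^2+v_j^2)/h$. For any network $L$ it follows that

$$\|L\circ W\|_F\le\nu:=\sqrt{2d/h},\qquad\text{and}\qquad\nu\delta\le\sqrt{2\delta\eta}.$$

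Define $Z_L(J)$ as in Lemma 1 for these matrices, and put

$$f_L=\max\{Z_L(J):J\subset A^c,\ |J|=T-2k\}.$$

Whatever the values on $A$, a trimmed mean lies between the average of the $T-2k$ smallest and the average of the $T-2k$ largest values on $A^c$. Therefore $\mathbf{II}\le f_{\hat L}/(T-2k)$.

Each $J$ above is $A^c$ with $k$ days removed, so

$$f_L\le Z_L(A^c)+\max_{J\subset A^c,\,|J|=k}Z_L(J).$$

Apply Lemma 1 with $p=2$ to the first term. If $k\ge1$, apply it with $p=2k\log(eT/k)\le2T$ to the second, which is a maximum of at most $e^p$ variables. This yields

$$Ef_L\le CT\big(\eta+\nu\alpha\log(e/\alpha)\big).$$

The gradient of $x\mapsto\sum_{t\in J}x_t^\intercal\Delta x_t$ is $(\Delta+\Delta^\intercal)x_J$. Each row of $\Delta+\Delta^\intercal$ has at most $d$ nonzero entries, so on $\mathcal K$ the gradient has Frobenius norm at most $C\nu\sqrt T$. Thus $f_L$ is $C\nu\sqrt T$-Lipschitz on $\mathcal K$. Markov's inequality and Lemma 2 give

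$$E[f_{\hat L}\mathbf 1_{\mathcal E}]\le CT(\eta+\nu\delta)\le CT(\eta+\sqrt{\delta\eta}).$$

Dividing by $T(1-2\alpha)$ completes the proof. ∎

*Proof of Theorem 3.* Let $f_L$ be the Frobenius distance from $L\circ(S-\Sigma)$ to the set of symmetric matrices supported on $L$ with norm at most $C\eta$. Lemma 1, with $W=uv^\intercal$, gives $E\|L\circ(S-\Sigma)\|\le C'\eta$. So $f_L=0$ with probability at least $3/4$ when $C$ is large.

On $\mathcal K$ we have $\|L\circ(yx^\intercal)\|_F\le C\sqrt T\|y\|_F$ for every $y$. Hence $f_L$ is $C/\sqrt T$-Lipschitz there, and Lemma 2 gives $E[f_{\hat L}\mathbf 1_{\mathcal E}]\le C\sqrt{(1+B)/T}$.

On $\mathcal E$, the matrix $\Sigma$ is feasible with objective value $f_{\hat L}$. Comparing it with the minimizer gives $\hat\Gamma-\Sigma=F+D'$, where $F$ is symmetric and supported on $\hat L$, $\|F\|_F\le2f_{\hat L}$ and $\|D'\|\le C\eta$. The block constraints then imply $\|F_{\mathcal N_i,\mathcal N_j}\|\le C\eta$ for all $i,j$.

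The $i$-th column $F_i$ is supported on $\mathcal N_i$, so

$$|(F^3)_{ij}|=|F_i^\intercal FF_j|\le C\eta|F_i||F_j| .$$

Consequently $\|F\|^3\le\|F^3\|_F\le C\eta\|F\|_F^2$. Jensen's inequality and $1/T\le\eta^2$ give the result. ∎

### A.3 Proofs of the Lower Bounds

*Proof of Theorem 2.* For the first bound, take a fixed star with $d-1$ leaves, unit variances, and covariances $\pm c/\sqrt T$ between the centre and the leaves. Changing one sign changes the law of the sample by at most $Cc^2$ in Kullback–Leibler divergence. Assouad's lemma bounds the expected $\ell_1$ error of the first row below by $c'd/\sqrt T$. Its Euclidean error, and hence $\mathcal R$, is at least $c'\sqrt{d/T}$.

We prove the other two bounds together.

- In the *exposure case*, put $\varepsilon_*=\varepsilon_\alpha$ and $a=\alpha/2$.
- In the *information case*, put $\varepsilon_*=\varepsilon_B$ and $a=1$.

By the first bound we may assume $T\varepsilon_*^2\ge d$. In particular $a\ge1/(2T)$. Set

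$$n=\lfloor T\varepsilon_*^2\rfloor,\qquad\varepsilon=\kappa\varepsilon_*,\qquad b=\varepsilon/d,\qquad\pi=d/(4n).$$

Here $\kappa$ is a small universal constant chosen at the end, and the constants $C$ below do not depend on it. In both cases

$$d\le n\le N/2,\qquad T\varepsilon_*^2\le4a^2d^2. \tag{1}$$

For an $n\times n$ matrix $\theta$, let $\theta^s$ be the matrix $\begin{pmatrix}0&\theta\\\theta^\intercal&0\end{pmatrix}$ padded with zeros to size $N\times N$. Let $P_\theta=N(0,I+\theta^s)$, with density $p_\theta$.

**Step 1. True and false links.** Let $\mu$ be the law of an $n\times n$ matrix $H$ with independent Bernoulli($\pi$) entries. Call a set of its rows *good* if:

- each row sum lies in $[d/8,d/3]$;
- each column sum over these rows is at most $d/3$;
- the submatrix, after subtracting $\pi$ from each entry, has norm at most $C\sqrt d$.

Since $d\ge C\log N$, any fixed set of rows is good with probability at least $1/2$. This follows from Chernoff's bound and from Lei and Rinaldo (2015, Theorem 5.2). That theorem says that a random adjacency matrix on $m$ vertices, with independent edges of probability at most $d/m$ and $d\ge\log m$, is within $C\sqrt d$ of its mean with probability at least $1-1/m$.

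Fix $\tau\in\{0,1\}^n$. Write $H=H^1+H^0$, where $H^1$ keeps the rows with $\tau_i=1$ and $H^0$ keeps the others. Let $\mu^1,\mu^0$ be their laws under $\mu$, each conditioned on its rows being good. Define

$$\theta=bH^1,\qquad\xi=H^0-\pi(\mathbf 1-\tau)\mathbf 1^\intercal,\qquad\phi=b\xi .$$

The true covariance matrix will be $\Sigma=I+\theta^s/2$, and the network will be $\hat L=I+H^s$. Then $\|\Sigma\|\le2$, and $\hat L$ has at most $d$ ones per row and contains the support of $\Sigma$. The links in $H^0$ are false.

Put $\Omega=(I+\theta^s)^{-1}$ and $\Phi=\Omega^{1/2}\phi^s\Omega^{1/2}$. The operator norm and the absolute row sums of $\Omega$ are at most 2, and

$$\|\Phi\|\le Cb\sqrt d,\qquad\|\Phi\|_F^2\le Cb^2nd\le C\kappa^2T\varepsilon_*^4/d. \tag{2}$$

Thus $\|\Phi\|_F\le C\kappa a/\ell$ in the exposure case, and $T\|\Phi\|_F^2\le C\kappa^2B$ in the information case.

**Step 2. Placing the false signal on a fraction of the days.** Let $r=p_{\theta+\phi}/p_\theta$. Norms and inner products of functions are taken under $P_\theta$. Define

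$$g=(1-a-r)_+,\qquad\bar g=E_\theta g,\qquad w=\frac{(r-1+a)_+}{a+\bar g},\qquad r_a=1-a+aw .$$

Both $w$ and $r_a$ are probability densities with respect to $P_\theta$. If $a=1$, then $w=r_a=r$.

In the exposure case, $\log r$ is a Gaussian quadratic form plus a constant. Its mean is $O(\|\Phi\|_F^2)$, and its centred subexponential norm is at most $C\|\Phi\|_F$. By (2), for small $\kappa$ we have $P_\theta(r<1-a)\le T^{-40}$, so $\|g\|_4\le T^{-10}$. Also $\|r-1\|_4\le1$. Since

$$w-1=\frac{r-1+g-\bar g}{a+\bar g},\qquad r_a-r=\frac{a(g-\bar g)-\bar g(r-1)}{a+\bar g}, \tag{3}$$

we obtain

$$\|r_a-r\|_4\le CT^{-9}. \tag{4}$$

**Step 3. The mixture over false links is close to the truth.** Fix $H^1$ and a set $J$ of at most $2aT$ days. Let $Q_J$ be the mixture of the laws $(wP_\theta)^{\otimes J}$ over $H^0\sim\mu^0$. We claim that

$$\mathrm{KL}(Q_J\,\|\,P_\theta^{\otimes J})\le C+C\kappa^2n. \tag{5}$$

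The divergence is at most $\log E\langle w,w'\rangle^{|J|}$, where primes refer to an independent copy of $H^0$. A Gaussian integral and the power series of the logarithm give

$$\langle r,r'\rangle=\det(I-\Phi\Phi')^{-1/2},\qquad\big|\log\langle r,r'\rangle-\gamma\big|\le C\omega,$$

where $\gamma=\frac12\operatorname{tr}(\Phi\Phi')$ and $\omega=\|\Phi\Phi'\|_F^2$. By (2), $\omega\le Cb^2\varepsilon^2n$.

In the exposure case $|\gamma|+\omega\le1$, and (3) gives

$$\langle w,w'\rangle\le1+Ca^{-2}\big(|\gamma|+\omega+T^{-10}\big).$$

In both cases, therefore,

$$\langle w,w'\rangle^{|J|}\le C\exp\{CT(|\gamma|+\omega)/a\}. \tag{6}$$

Let $x=CTb^2/a$, with the constant from (6). By (1),

$$x\le C\kappa^2,\qquad x^2d^2\le C\kappa^4n .$$

The contribution of $\omega$ to the exponent in (6) is at most $Cx\varepsilon^2n\le C\kappa^2n$.

Next, $\gamma=b^2\sum_{ij}\xi_{ij}K_{ij}$, where $K$ is the $n\times n$ block of $\Omega\xi'^s\Omega$ in the position occupied by $\xi$ in $\xi^s$. For good $H^{0\prime}$ we have $|K_{ij}|\le4$ and $\|K\|_F^2\le Cnd$.

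Removing the conditioning on $H^0$ costs a factor of 2. The entries of $\xi$ are then independent, with $Ee^{y\xi_{ij}}\le e^{\pi y^2}$ for $|y|\le1$. Since $4x\le1$ for small $\kappa$,

$$E\exp\Big(x\Big|\sum_{ij}\xi_{ij}K_{ij}\Big|\Big)\le4\exp(C\pi x^2nd)\le4\exp(C\kappa^4n).$$

This proves (5).

**Step 4. Construction of the network.** Draw $H^1\sim\mu^1$. Independently, draw $J$ by including each day with probability $a$, conditioned on $|J|\le2aT$. This event has probability at least $1/2$.

Generate independent $Y_t\sim P_\theta$ and $G_t\sim N(0,I)$, and put

$$X_t=(Y_t+G_t)/\sqrt2\sim N(0,\Sigma).$$

Talagrand's (1996) inequality states that, for a Gaussian law $P$ with covariance at most $2I$, the squared quadratic transport distance between $Q$ and $P$ is at most $4\,\mathrm{KL}(Q\|P)$. By (5), we can therefore generate $\tilde Y_J\sim Q_J$ from $Y_J$ and independent randomness so that

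$$E\|Y_J-\tilde Y_J\|_F^2\le C+C\kappa^2n .$$

Draw $H^0$ from its conditional law given $\tilde Y_J$ in the mixture defining $Q_J$. For $t\notin J$ put $\tilde Y_t=Y_t$.

Conditionally on $(\tau,H^1,J)$, this is an admissible model.

- In the exposure case, $|J|\le k$ and $\hat L$ is independent of $X_{J^c}$. Assumption 1 holds with $A=J$ and $B=0$.
- In the information case, data processing and (2) bound the information between $\hat L$ and $X$ by $T\,E\,\mathrm{KL}(P_{\theta+\phi}\|P_\theta)\le C\kappa^2B\le B$. Assumption 1 holds with $A=\emptyset$.

**Step 5. The data say little about $\tau$.** Let $\mathbb P_\tau$ be the law of the observed pair $(H,X)$. Let $\tilde{\mathbb P}_\tau$ be the law of $(H,(\tilde Y+G)/\sqrt2)$. The noise $G$ is independent of $(H,Y,\tilde Y)$, so convexity of the divergence gives

$$\mathrm{KL}(\mathbb P_\tau\|\tilde{\mathbb P}_\tau)\le\tfrac12E\|Y-\tilde Y\|_F^2\le C+C\kappa^2n. \tag{7}$$

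Define a reference law $\mathbb Q$, free of $\tau$, as follows. Draw $H\sim\mu$. Draw independent $Y_t\sim P_{bH}$, using $P_0$ instead if a row or column sum of $H$ exceeds $d$. Output $(H,(Y+G)/\sqrt2)$.

If $J$ were not conditioned, then given $H$ the $\tilde Y_t$ would be independent with density $r_ap_\theta$. The conditionings on $J$, $H^1$ and $H^0$ each multiply the joint density by at most 2. By data processing,

$$E_{\mathbb Q}\Big(\frac{d\tilde{\mathbb P}_\tau}{d\mathbb Q}\Big)^2\le64\max_H\Big(\int\frac{(r_ap_\theta)^2}{p_{bH}}\Big)^T,$$

where the maximum is over $H$ with both parts good.

The matrix $\theta+\phi-bH=-b\pi(\mathbf 1-\tau)\mathbf 1^\intercal$ has Frobenius norm at most $\varepsilon/4$. The determinant formula of Step 3 gives

$$\int\frac{(rp_\theta)^2}{p_{bH}}\le e^{C\varepsilon^2}.$$

In the information case $r_a=r$. In the exposure case $\|bH-\theta\|_F\le b\sqrt{nd}\le C\kappa$, so $\|p_\theta/p_{bH}\|_2\le C$. The Cauchy–Schwarz inequality and (4) then give

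$$\int\frac{(r_a-r)^2p_\theta^2}{p_{bH}}\le CT^{-18}.$$

Minkowski's inequality now yields, in both cases,

$$\log E_{\mathbb Q}\Big(\frac{d\tilde{\mathbb P}_\tau}{d\mathbb Q}\Big)^2\le C+CT\varepsilon^2\le C+C\kappa^2n. \tag{8}$$

Apply the Donsker–Varadhan inequality to $\log(d\tilde{\mathbb P}_\tau/d\mathbb Q)$. Together with (7) and (8), it gives

$$\mathrm{KL}(\mathbb P_\tau\|\mathbb Q)\le2\,\mathrm{KL}(\mathbb P_\tau\|\tilde{\mathbb P}_\tau)+\log E_{\mathbb Q}\Big(\frac{d\tilde{\mathbb P}_\tau}{d\mathbb Q}\Big)^2\le C+C\kappa^2n .$$

Take $\kappa$ small. Since $n\ge d$ exceeds a large constant, the right side is at most $n/10$.

**Step 6. Conclusion.** Let $\tau$ be uniform on $\{0,1\}^n$. Its mutual information with the data is at most $n/10$. By Fano's inequality applied coordinatewise, every estimate of $\tau$ errs on an expected fraction of at least $1/4$ of the coordinates. Indeed, $\log2$ exceeds the binary entropy of $1/4$ by more than $1/10$.

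The $i$-th row sum of the off-diagonal block $\theta/2$ of $\Sigma$ is zero if $\tau_i=0$, and at least $\varepsilon/16$ if $\tau_i=1$. Given any $\tilde\Sigma$, estimate $\tau_i$ by comparing the corresponding row sum with $\varepsilon/32$. If a fraction $\rho$ of these decisions is wrong, then applying the block of $\tilde\Sigma-\Sigma$ to $\mathbf 1/\sqrt n$ shows

$$\|\tilde\Sigma-\Sigma\|\ge\frac{\varepsilon\sqrt\rho}{32}\ge\frac{\varepsilon\rho}{32}.$$

Averaging over the admissible models of Step 4 gives $\mathcal R\ge\varepsilon/128=\kappa\varepsilon_*/128$. ∎

*Proof of Corollary 1.* For the upper bounds, combine Theorem 1 with two elementary bounds. The estimator $I$ has error at most 1. For any dependence,

$$E\|\hat L\circ S-\Sigma\|\le d\,E\max_{ij}|S_{ij}-\sigma_{ij}|\le Cd\sqrt{\ell/T}.$$

Also $\alpha\log(e/\alpha)\le C\alpha\ell$.

The lower bounds in parts 2 and 3 are immediate from Theorem 2. In part 1 we have $d/\sqrt T\ge1$, which settles the term in $B$. If $\alpha\le\sqrt{d/T}$, the term in $\alpha$ is at most $\sqrt{d/T}$. Otherwise

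$$\alpha d/\sqrt T\ge\alpha\ge\sqrt\alpha\,(d/T)^{1/4},$$

so $\varepsilon_\alpha$ equals the first expression in its definition. ∎

*Proof of Proposition 1.* Take two disjoint groups of $m\le d-1$ assets, with normalized indicator vectors $u,v$. Link $i$ in the first group to $j$ in the second when $\sum_{t\in J}X_{it}X_{jt}>0$. Then

$$E\,u^\intercal(\hat L\circ S-I)v=\frac mT\,E\Big(\sum_{t\in J}X_{it}X_{jt}\Big)_+\ge\frac{cm\sqrt{|J|}}T .$$

For the first claim take $|J|=k$ and $m=d-1$. For the second let $J$ contain all days and take $m=\min(d-1,\lfloor\sqrt B\rfloor)$. The network then has entropy at most $m^2\log2\le B$. ∎
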